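\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\conv}{\operatorname{conv}}

\title{On the approximability of load balancing through price incentives with several classes of customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bilevel model of Akian, Bouhtou, Eytard and Gaubert, in which a mobile operator posts discounts to maximize the weighted satisfaction of its customers. Their method is exact for one class of customers and has no global guarantee for several classes. We keep their assumptions: satisfaction is a concave nonincreasing function of the load with values in $[0,1]$, all requests are served within hard capacities, ties are broken in favor of the operator, and the applications of a customer use disjoint time slots. We give a polynomial time algorithm with approximation factor $\min(\Gamma,1+122\beta)$. Here $\Gamma$ bounds the ratio between the weighted satisfactions of two classes, and one additional user lowers the satisfaction in a cell by at most $\beta$ divided by its capacity. Hence, for bounded $\beta$, the factor depends neither on the number of classes nor on their weights. When $\beta$ is unrestricted, we show that the factor $\Gamma$, which is obtained by ignoring the classes, is optimal: achieving $\Gamma-\varepsilon$ is NP-hard, even with two contracts, two time slots and identical cells. Unless $\mathrm{P}=\mathrm{NP}$, a constant factor therefore requires a bound on one of the two parameters. The lower bound rests on a new hardness result for single-commodity flows, which also shows that the largest Euclidean norm of a flow is NP-hard to approximate within any constant.
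\end{abstract}

\section{Introduction}

A mobile operator can relieve congestion by making data cheaper at the times and places where its network is lightly used; see~\cite{sen} for a survey. Akian, Bouhtou, Eytard and Gaubert~\cite{abeg} formulated the choice of these discounts as a bilevel program. Using the tropical description of demand~\cite{bk}, they showed that every admissible traffic is induced by some discounts. For one contract and one application, the best traffic is then found in polynomial time by discrete convexity~\cite{murota}.

The model of~\cite{abeg} was designed for several contracts and applications, and its experiment has premium and standard customers. In that case the operator cares about who is in a cell as well as about how many users are there, and its objective is no longer concave. The method of~\cite{abeg} returns a traffic that cannot be improved by changing a single class. To our knowledge, neither an approximation guarantee nor a hardness result has been given for this problem.

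Related questions have been studied for congestion games. With player-specific costs, the social optimum is in general hard to approximate within any factor~\cite{cmnv}. Blumrosen and Dobzinski~\cite{bd} obtained constant factors for welfare through a connection with combinatorial auctions, where a player may be left unserved. For costs common to all players, see the classification of Meyers and Schulz~\cite{ms} and the tight bounds of Paccagnan and Gairing~\cite{pg}, which concern players choosing arbitrary sets of resources. In the present model all requests must be served within hard capacities, so that moving one request may force a long chain of other moves. The same obstacle arises in submodular maximization over bipartite perfect matchings. Chekuri, Rohwedder, Singer, Vondr\'ak and Zenklusen~\cite{crsvz} recently showed that this problem has a nearly logarithmic hardness of approximation.

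Here, we determine when the problem of~\cite{abeg} can be approximated within a constant factor, under the assumptions of~\cite[\S 6]{abeg}, recalled in Section~\ref{sec-model}. The answer involves two parameters. The \emph{spread} $\Gamma$ compares the weighted satisfactions of the classes. The \emph{steepness} $\beta$ measures how fast satisfaction falls as a cell fills up. Our results are the following.
\begin{itemize}
\item A polynomial time algorithm achieves the factor $\min(\Gamma,1+122\beta)$ (Theorem~\ref{th-algo}). For the satisfaction functions proposed in~\cite{abeg}, this is an absolute constant, whatever the classes and their weights, provided that the functions are nonnegative and that congestion starts below a fixed fraction of the capacity.
\item For every rational $\Gamma>1$ and every $\varepsilon>0$, the factor $\Gamma-\varepsilon$ is NP-hard to achieve when the steepness is allowed to be a large enough constant (Theorem~\ref{th-hard}). Since the factor $\Gamma$ is obtained by merging all classes, no efficient algorithm has a better guarantee in terms of $\Gamma$ alone than one that ignores the contracts. The same threshold holds for minimizing dissatisfaction.
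\end{itemize}

The algorithm is a local search in which each step rebuilds the whole traffic for the benefit of one cell. As usual for local search~\cite{arya}, the analysis averages over test moves. The difficulty is that one chain of moves may serve many cells in the optimal solution. We compensate by gathering the free places of these cells into one of them. A weighted median decides which chains bring valuable customers to a cell and which ones bring it free places.

For the lower bound, the difficulty is that a single-commodity flow has no memory: paths that meet in a cell may exchange their continuations, so a path cannot be made to follow one label of a constraint satisfaction problem. We use the multilayered label cover of Dinur, Guruswami, Khot and Regev~\cite{dgkr}, with a soundness that decreases from one layer to the next fast enough to absorb all the earlier choices of a path. Layered instances with rapidly changing parameters were used for another purpose in~\cite{kcenter}.

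Section~\ref{sec-model} presents the model and the factor $\Gamma$. Section~\ref{sec-local} develops the local search algorithm. Section~\ref{sec-flow} proves the hardness result for flows, and Section~\ref{sec-hard} transfers it to load balancing.

\section{The bilevel model with several classes}\label{sec-model}

We call \emph{cell} a pair formed by a time slot and a location. The cells are numbered $i\in[n]$, and cell $i$ has an integer capacity $C_i\geq1$. A \emph{class} $c$ is a pair formed by an application and a contract, and it has a weight $\gamma_c>0$.

As in~\cite[\S 6]{abeg}, we assume that the time slots in which a user may run different applications are disjoint. Each user then optimizes each application separately, and we call \emph{customer} a pair formed by a user and an application. Customer $k$ has a class $c(k)$, a number of requests $R_k$, and a set $E_k$ of available cells, with at most one cell per time slot. His possible consumptions form the set
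\[
F_k=\Big\{u_k\in\{0,1\}^n \;\Big|\; \sum_i u_k(i)=R_k,\quad u_k(i)=0 \text{ for } i\notin E_k\Big\}.
\]
We denote by $\rho_k(i)$ his preference for cell $i$, divided by his sensitivity to prices, and by $y^c_i\geq0$ the discount offered to class $c$ in cell $i$.

\begin{problem}[Low-level, customer $k$]\label{pb-low}
\[
\max_{u_k\in F_k}\ \sum_i\big(\rho_k(i)+y_i^{c(k)}\big)u_k(i).
\]
\end{problem}

For a family $u=(u_k)$, set $N_i^c=\sum_{k:\,c(k)=c}u_k(i)$ and $N_i=\sum_cN^c_i$. We call $u$ an \emph{allocation} if $u_k\in F_k$ for all $k$ and $N_i\leq C_i$ for all $i$. Replacing $F_k$ by $\conv F_k$ defines \emph{fractional allocations}. The existence of an allocation is a maximum flow problem, and we assume that one exists.

The satisfaction of class $c$ in cell $i$ is a concave nonincreasing function $s_i^c:[0,C_i]\to[0,1]$ of the load, with $s_i^c(0)=1$. The input contains its values at the integers, which are rational. The total satisfaction and dissatisfaction are
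\[
\cS(u)=\sum_{i,c}\gamma_cN_i^c\,s_i^c(N_i),\qquad
\cD(u)=\sum_{i,c}\gamma_cN_i^c\,\big(1-s_i^c(N_i)\big).
\]

\begin{problem}[High-level, operator]\label{pb-high}
Maximize $\cS(u)$ over the discounts $y\geq0$ and the allocations $u$ such that every $u_k$ solves Problem~\ref{pb-low}.
\end{problem}

Thus the operator chooses among the optimal responses of a customer. Since $\cS+\cD$ is constant, Problem~\ref{pb-high} is also the problem of minimizing $\cD$. We denote the optimal values by $\cS^*$ and $\cD^*$. A solution is \emph{within a factor $\theta$} for $\cS$ if $\cS(u)\geq\cS^*/\theta$, and for $\cD$ if $\cD(u)\leq\theta\cD^*$.

The next lemma is the decomposition principle of~\cite{abeg}. It allows us to work with allocations only.

\begin{lemma}[\cite{abeg}]\label{lem-dec}
Given an allocation, one can compute in polynomial time nonnegative discounts, and optimal responses to them, with the same numbers $N_i^c$.
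\end{lemma}

\begin{proof}
For each class $c$, maximize $\sum_{c(k)=c}\langle\rho_k,v_k\rangle$ over the $v_k\in\conv F_k$ with sum $N^c$. This transportation problem has an integer optimal solution. If $y^c$ is a vector of optimal multipliers of the constraint on the sum, each $v_k$ solves Problem~\ref{pb-low}. Adding a constant to $y^c$ makes it nonnegative and does not change the responses.
\end{proof}

\begin{definition}
An instance has \emph{spread} at most $\Gamma$ if $\gamma_cs_i^c(\nu)\leq\Gamma\gamma_{c'}s_i^{c'}(\nu)$ for all $i,c,c'$ and all integers $0\leq\nu\leq C_i$. It has \emph{steepness} at most $\beta$ if $s_i^c(\nu-1)-s_i^c(\nu)\leq\beta/C_i$ for all $i,c$ and all integers $1\leq\nu\leq C_i$.
\end{definition}

\begin{example}
In~\cite{abeg}, the satisfaction in a cell of capacity $C$ equals $1$ up to a threshold $N^1$, and $1-\lambda\exp(-2C/(\nu-N^1))$ beyond it. Its slope is steepest at $\nu=C$. If the function is nonnegative, this gives $\beta\leq 2C^2/(C-N^1)^2$. Hence $\beta\leq2$ for streaming, where $N^1=0$, and $\beta\leq8$ whenever $N^1\leq C/2$. The spread is infinite as soon as the satisfaction of one class vanishes at capacity and that of another does not.
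\end{example}

\begin{example}
Optimality with respect to each class separately implies no approximation factor. Take three cells of capacities $2,1,1$, with $s_i^c(\nu)=1-\nu/C_i$ and unit weights. One customer is fixed in cell $1$. A second one, of the same class, uses cell $1$ and could use cell $2$. A third one, of another class, uses cell $2$ and could use cell $3$. Then $\cS=0$, and no change within one class improves this value. Moving the last two customers together gives $\cS=1/2$.
\end{example}

\begin{proposition}[Ignoring the classes]\label{prop-blind}
If the spread is at most $\Gamma$, a solution within a factor $\Gamma$ for $\cS$ can be computed in polynomial time. The same holds for $\cD$ if $\gamma_c(1-s_i^c)\leq\Gamma\gamma_{c'}(1-s_i^{c'})$ for all $i,c,c'$.
\end{proposition}

\begin{proof}
The function $\sigma_i=\min_c\gamma_cs_i^c$ is concave and nonincreasing, so $\nu\mapsto\nu\sigma_i(\nu)$ is concave~\cite[Lemma 1]{abeg}. Maximizing $\sum_iN_i\sigma_i(N_i)$ over allocations is therefore the one-class problem, a convex cost flow problem. This objective lies between $\cS/\Gamma$ and $\cS$. For $\cD$, use the convex nondecreasing function $\max_c\gamma_c(1-s_i^c)$ in the same way.
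\end{proof}

\section{A local search algorithm}\label{sec-local}

\subsection{Reduction to a bilinear objective}

For a customer $k$ of class $c$, set $a_{ki}=\gamma_cs_i^c(C_i)$ and $w_{ki}=\gamma_c(1-s_i^c(C_i))/C_i$. For a possibly fractional allocation $u$, define
\[
z_i(u)=C_i-N_i,\qquad W_i(u)=\sum_kw_{ki}u_k(i),
\]
\[
A(u)=\sum_{k,i}a_{ki}u_k(i),\qquad \Phi(u)=\sum_iW_i(u)z_i(u).
\]
Thus $z_i(u)$ is the number of free places in cell $i$.

\begin{lemma}\label{lem-affine}
If the steepness is at most $\beta$, then $A+\Phi\leq\cS\leq(1+\beta)A+\beta\Phi$ on allocations.
\end{lemma}

\begin{proof}
Let $0\leq z\leq C_i$ be an integer. By concavity, $\gamma_cs_i^c(C_i-z)\geq a_{ki}+w_{ki}z$. Since $\gamma_c=a_{ki}+C_iw_{ki}$, the bound on the steepness gives
\[
\gamma_cs_i^c(C_i-z)\leq a_{ki}+\gamma_c\beta z/C_i\leq(1+\beta)a_{ki}+\beta w_{ki}z .
\]
It remains to sum over the requests.
\end{proof}

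The function $A$ is linear, so it is maximized by a minimum cost flow computation. We now maximize $\Phi$ within a constant factor.

Let $u$ be the current allocation, and write $W_j=W_j(u)$ and $z_j=z_j(u)$. The \emph{damage} caused by passing to a fractional allocation $v$ is
\[
\Lambda(v)=\sum_j\big(z_j\,l_j(v)+W_j\,d_j(v)\big),
\]
where $l_j(v)=\sum_kw_{kj}u_k(j)(1-v_k(j))$ is the weight that leaves cell $j$, and $d_j(v)=\max(z_j-z_j(v),0)$ is the number of free places that it loses.

\begin{problem}[Move in favor of cell $i$, with $\zeta\in\{1,\dots,C_i\}$ free places]\label{pb-move}
Maximize $\zeta W_i(v)-\Lambda(v)$ over the fractional allocations $v$ such that $z_i(v)\geq\zeta$.
\end{problem}

This is a minimum cost flow problem with integer capacities and with convex piecewise linear costs whose breakpoints are integers. If it is feasible, an integer optimal solution can be found in polynomial time~\cite[Ch.~12]{schrijver}.

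\begin{lemma}\label{lem-move}
Let $u'$ be an integer optimal solution of Problem~\ref{pb-move}, and let $v$ be any feasible solution. Then
\[
\Phi(u')-\Phi(u)\geq\zeta W_i(v)-W_iz_i-\Lambda(v).
\]
\end{lemma}

\begin{proof}
For every $j$ we have $W_j(u')\geq W_j-l_j(u')\geq0$ and $z_j(u')\geq z_j-d_j(u')\geq0$. Hence
\[
W_j(u')z_j(u')\geq W_jz_j-z_jl_j(u')-W_jd_j(u').
\]
Use this for $j\neq i$, and use $z_i(u')\geq\zeta$ for cell $i$. We obtain the inequality with $u'$ in place of $v$, and the optimality of $u'$ concludes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{Approximating the bilevel problem with several classes}\label{algo}
\begin{enumerate}
\item Find an allocation $u$.
\item Repeat $20n$ times: compute an integer optimal solution of Problem~\ref{pb-move} for every feasible pair $(i,\zeta)$, and replace $u$ by the best allocation for $\Phi$ among $u$ and these solutions.
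\item Compute an allocation maximizing $A$, and the allocation of Proposition~\ref{prop-blind} for $\cS$. Among these two and $u$, keep the best for $\cS$.
\item Compute the discounts by Lemma~\ref{lem-dec}.
\end{enumerate}
\end{algorithm}

\subsection{The exchange graph}

Fix the current allocation $u$ and an allocation $u^*$ maximizing $\Phi$. Write $W_j^*=W_j(u^*)$ and $z_j^*=z_j(u^*)$. We define a directed multigraph whose nodes are the cells and one more node $o$. Each arc has a cost and a weight.
\begin{itemize}
\item For each customer $k$, match the cells that he uses only in $u$ with the cells that he uses only in $u^*$. A matched pair $(j,i)$ gives a \emph{shift arc} $j\to i$, of cost $w_{kj}z_j$ and weight $w_{ki}$.
\item Each cell $i$ that $k$ uses in both allocations gives a loop at $i$, of cost $0$ and weight $w_{ki}$.
\item Each cell $j$ has $z_j$ \emph{filling arcs} $j\to o$, of cost $W_j$ and weight $0$.
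\item Each cell $j$ has $z_j^*$ \emph{opening arcs} $o\to j$, of cost $0$ and weight $0$.
\end{itemize}
Every node has as many incoming as outgoing arcs. The weights of the arcs entering cell $i$ add up to $W_i^*$. The costs of all the arcs add up to at most $2\Phi(u)$.

For a nonnegative function $f$ on the arcs, let $\cost(f)$ be the sum of its values multiplied by the costs. Let $b_j(f)$ be the outflow minus the inflow of $f$ at cell $j$, \emph{opening arcs being disregarded}. We identify a walk with the function counting its uses of each arc. A walk that is closed or ends at $o$ has $b_j\geq0$ for all cells $j$. A walk from $i$ to $o$ has $b_i\geq1$.

\begin{lemma}\label{lem-flow}
Suppose that $0\leq f\leq1$ and $b_j(f)\geq0$ for all cells $j$. Then there is a fractional allocation $v$ such that $\Lambda(v)\leq\cost(f)$ and, for every cell $i$,
\[
z_i(v)\geq b_i(f),\qquad W_i(v)\geq\sum_{e\text{ entering }i}\operatorname{weight}(e)f(e).
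\]
\end{lemma}

\begin{proof}
Starting from $u$, move a fraction $f(e)$ of the corresponding request along each shift arc $e$. The shift arcs of one customer involve distinct cells, so $v_k\in\conv F_k$. Let $\varphi_j\leq z_j$ be the total value of $f$ on the filling arcs of $j$. Then $z_j(v)=z_j-\varphi_j+b_j(f)$. This shows that $z_j(v)\geq b_j(f)\geq0$ and that $d_j(v)\leq\varphi_j$. The bounds on $\Lambda(v)$ and $W_i(v)$ now follow from the definition of the costs and weights, since the requests represented by loops are not moved.
\end{proof}

Decompose the graph into arc-disjoint simple cycles, each loop being a cycle. Exactly $z_j^*$ of these cycles contain an opening arc into $j$. Deleting that arc leaves a path from $j$ to $o$, which we call an \emph{outlet} of $j$. A simple cycle contains at most one opening arc, so all the outlets of all the cells are pairwise arc-disjoint.

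Let $I=\{i\mid W_i^*z_i^*>0\}$. For $i\in I$, let $\cZ_i$ be the set of cycles $Z$ that enter $i$ by an arc $e_{Z,i}$ of positive weight, and denote this weight by $\omega_{Z,i}$. Then $\sum_{Z\in\cZ_i}\omega_{Z,i}=W_i^*$, and no outlet of $i$ lies on a cycle of $\cZ_i$. We share the free places of $i$ among these cycles by setting
\[
r_{Z,i}=\min\big(1,\;z_i^*\omega_{Z,i}/W_i^*\big)\qquad(i\in I,\ Z\in\cZ_i),
\]
and $r_{Z,j}=0$ for all other pairs. Note that $\sum_Zr_{Z,j}\leq z_j^*$ for every cell $j$. For $i\in I$ and $Z\in\cZ_i$, set
\[
h_Z=1-\prod_{j\in Z}(1-r_{Z,j}),\qquad \tau_{Z,i}=r_{Z,i}/h_Z\in(0,1].
\]

Consider the following random walk. It starts at $i$ and follows $Z$. On arriving at a node $j\neq i$, it \emph{escapes} with probability $r_{Z,j}$, in which case it goes to $o$ along a uniformly chosen outlet of $j$ and stops. If it returns to $i$ without escaping, it stops there. We define two functions on the arcs.
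\begin{itemize}
\item $\psi_{Z,i}$ is the expectation of the walk, with the arc $e_{Z,i}$ added at its beginning when it escapes. This flow brings a valuable request to $i$.
\item $\phi_{Z,i}$ is the expectation of the walk multiplied by the indicator of escape. This flow frees places in $i$.
\end{itemize}

\begin{lemma}\label{lem-walk}
These functions have the following properties.
\begin{enumerate}
\item[(a)] $0\leq\phi_{Z,i}\leq\psi_{Z,i}$, and both functions have $b_j\geq0$ for all cells $j$. Moreover, $\psi_{Z,i}(e_{Z,i})\geq1$ and $b_i(\phi_{Z,i})\geq h_Z(1-\tau_{Z,i})$.
\item[(b)] For each $i\in I$, the sum $\sum_{Z\in\cZ_i}\psi_{Z,i}$ is at most $2$ on every arc, and it vanishes on the outlets of $i$.
\item[(c)] The sum $\sum_{i\in I}\sum_{Z\in\cZ_i}\tau_{Z,i}\psi_{Z,i}$ is at most $3$ on every arc.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All the walks involved are closed or end at $o$, and each walk counted in $\psi_{Z,i}$ uses $e_{Z,i}$. If $g$ is the probability of escape, then $b_i(\phi_{Z,i})\geq g$. Since $1-h_Z=(1-r_{Z,i})(1-g)$, we have $g\geq h_Z-r_{Z,i}=h_Z(1-\tau_{Z,i})$.

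(b) Split each walk into its part along $Z$, including the added arc, and its part along an outlet. The first part uses each arc of $Z$ at most once, and the cycles are arc-disjoint. The second part uses a given outlet of a cell $j\neq i$ with probability at most $r_{Z,j}/z_j^*$, and these numbers have sum at most $1$ over $Z$. Neither part uses an arc of an outlet of $i$.

(c) Fix an arc $e$ of a cycle $Z$ with $h_Z>0$. List the nodes of $Z$ backwards as $j_1,j_2,\dots$, starting from the tail of $e$. The walk from $j_t$ traverses $e$ without having escaped with probability $\prod_{t'<t}(1-r_{Z,j_{t'}})$. The sum of these probabilities with coefficients $\tau_{Z,j_t}$ telescopes:
\begin{equation}\label{eq-tele}
\frac1{h_Z}\sum_tr_{Z,j_t}\prod_{t'<t}(1-r_{Z,j_{t'}})=1 .
\end{equation}
The arc $e$ is added only to the walks that start at its head, which contributes at most $1$ more. Finally, apply~\eqref{eq-tele} to the arc of $Z$ entering a cell $j$. It shows that the probabilities of escaping at $j$, summed with the coefficients $\tau_{Z,i}$, give at most $r_{Z,j}$. Summing over $Z$ and dividing by $z_j^*$, each outlet of $j$ receives at most $1$.
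\end{proof}

\subsection{The approximation guarantee}

\begin{lemma}\label{lem-pack}
For each $i\in I$, there are a number $p_i\in(0,1]$, an integer $1\leq\zeta_i\leq C_i$ and a fractional allocation $v^i$ with $z_i(v^i)\geq\zeta_i$, such that
\[
p_i\,\zeta_i\,W_i(v^i)\geq\frac{W_i^*z_i^*}{20}\quad(i\in I),\qquad
\sum_{i\in I}p_i\Lambda(v^i)\leq5\Phi(u).
\]
\end{lemma}

\begin{proof}
Fix $i\in I$. Let $p=p_i$ be a median of the numbers $\tau_{Z,i}$, $Z\in\cZ_i$, for the weights $\omega_{Z,i}$. More precisely, by sorting these numbers, choose $p$ among them and $t_Z\in[0,1]$ such that
\[
\sum_{Z\in\cZ_i}t_Z\omega_{Z,i}=\frac{W_i^*}2,\qquad
t_Z>0\Rightarrow\tau_{Z,i}\geq p,\qquad t_Z<1\Rightarrow\tau_{Z,i}\leq p .
\]
Let $O_i$ be the sum of the outlets of $i$, and set
\[
G_i=\sum_{Z\in\cZ_i}\Big(t_Z\,\psi_{Z,i}+(1-t_Z)\frac{\tau_{Z,i}}p\,\phi_{Z,i}\Big),\qquad f_i=O_i+\tfrac12G_i .
\]
The choice of $t_Z$ and the inequality $\phi_{Z,i}\leq\psi_{Z,i}$ give
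\begin{equation}\label{eq-G}
G_i\leq\sum_{Z\in\cZ_i}\psi_{Z,i},\qquad p\,G_i\leq\sum_{Z\in\cZ_i}\tau_{Z,i}\psi_{Z,i}.
\end{equation}
By the first inequality and Lemma~\ref{lem-walk}(b), we have $f_i\leq1$. Also $b_j(f_i)\geq0$ for all cells $j$. Let $v^i$ be the fractional allocation given by Lemma~\ref{lem-flow}. By Lemma~\ref{lem-walk}(a),
\[
W_i(v^i)\geq\tfrac12\sum_Zt_Z\omega_{Z,i}=W_i^*/4 .
\]

We next count the free places. Using $\tau_{Z,i}\leq p$ when $t_Z<1$, we get
\[
b_i(G_i)\geq\sum_Z(1-t_Z)\frac{\tau_{Z,i}}p\,h_Z(1-p)
=\frac{1-p}p\sum_Z(1-t_Z)r_{Z,i}=\frac{1-p}p\cdot\frac{z_i^*}2 .
\]
The last equality is trivial if $p=1$. If $p<1$, every cycle with $t_Z<1$ has $r_{Z,i}\leq\tau_{Z,i}<1$, so that $r_{Z,i}=z_i^*\omega_{Z,i}/W_i^*$, and the equality follows from the choice of $t_Z$. Put $x=z_i^*/(4p)\geq1/4$. Since $b_i(O_i)\geq z_i^*\geq1$,
\[
z_i(v^i)\geq z_i^*+\frac{1-p}{4p}z_i^*=x+\tfrac34z_i^*\geq x+\tfrac34 .
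\]
Take $\zeta_i=\lfloor x+3/4\rfloor$, so that $1\leq\zeta_i\leq z_i(v^i)\leq C_i$. Then $x<\zeta_i+1/4\leq5\zeta_i/4$, hence $p\zeta_i\geq z_i^*/5$. This proves the first assertion.

The outlets are pairwise arc-disjoint and $p_i\leq1$. By the second inequality in~\eqref{eq-G} and Lemma~\ref{lem-walk}(c), the function $\sum_ip_if_i$ is at most $1+3/2$ on every arc. The total cost of the arcs is at most $2\Phi(u)$, which proves the second assertion.
\end{proof}

\begin{theorem}\label{th-algo}
Consider an instance of Problem~\ref{pb-high} with spread at most $\Gamma\leq\infty$ and steepness at most $\beta$, with any number of classes and any weights. Algorithm~\ref{algo} runs in polynomial time, and returns discounts and optimal responses such that
\[
\cS(u)\geq\frac{\cS^*}{\min(\Gamma,\;1+122\beta)} .
\]
\end{theorem}

\begin{proof}
Let $\delta\geq0$ be the increase of $\Phi$ in one iteration of Step 2, starting from $u$. By Lemma~\ref{lem-move},
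\[
\delta\geq\zeta_iW_i(v^i)-W_iz_i-\Lambda(v^i)\qquad(i\in I).
\]
Multiply by $p_i\leq1$, sum over $I$, and apply Lemma~\ref{lem-pack}. This gives
\[
n\delta\geq\frac{\Phi(u^*)}{20}-6\Phi(u).
\]
As long as $\Phi(u)<\Phi(u^*)/121$, we thus have $\delta\geq\Phi(u^*)/(121\cdot20n)$. After $20n$ iterations, $\Phi(u)\geq\Phi(u^*)/121$.

Let $\cS_0$ be the satisfaction of the allocation kept in Step 3. By Lemma~\ref{lem-affine}, $\cS_0\geq\max A$ and $\cS_0\geq\Phi(u^*)/121$. The same lemma then gives
\[
\cS^*\leq(1+\beta)\cS_0+121\beta\,\cS_0=(1+122\beta)\cS_0 .
\]
The factor $\Gamma$ comes from Proposition~\ref{prop-blind}, and Step 4 preserves $\cS$. Step 2 solves at most $20n\sum_iC_i$ minimum cost flow problems, and $\sum_iC_i$ is bounded by the size of the input.
\end{proof}

\section{Concentrating a flow on few nodes}\label{sec-flow}

We now turn to the lower bound. In this section we show that it is hard to make a layered flow pass through a small set of nodes in more than a few layers.

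A \emph{label cover instance} is a $D$-regular bipartite multigraph with two sides $U,U'$ of equal size, together with a map $\pi_e:[q]\to[q]$ for each edge $e$. A labeling of the vertices by elements of $[q]$ \emph{satisfies} an edge $e$ if $\pi_e$ sends the label of its end in $U$ to the label of its end in $U'$.

\begin{theorem}[PCP and parallel repetition theorems~\cite{almss,raz,feige}]\label{th-lc}
For every $\delta>0$, there are integers $D,q$ and a polynomial time map from 3-CNF formulas to label cover instances with these parameters, with the following properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.
\end{theorem}

The usual statement has constant degrees $d$ on one side and $d'$ on the other. To equalize the sides, replace each vertex of degree $d$ by $d$ copies, each vertex of the other side by $d'$ copies, and each edge by all $dd'$ edges between the copies of its ends. Choosing a random copy of each vertex shows that the optimal fraction of satisfied edges is unchanged.

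Fix integers $H\geq2$ and $\mu\geq1$, and a formula. For $j=1,\dots,H-1$ in turn, set
\[
M_j=D_1\cdots D_{j-1},\qquad \ell_j=3H\mu M_j^2,\qquad \ell_j'=3H\mu\ell_j,\qquad \delta_j=\frac1{3H\ell_j^2\ell_j'},
\]
with $M_1=1$. Apply Theorem~\ref{th-lc} with $\delta_j$ to obtain the $j$th instance, with sides $U_j,U_j'$ and parameters $D_j,q_j$. The definition is not circular, because $\delta_j$ depends only on the earlier degrees. All these parameters depend only on $H$ and $\mu$.

For $j\in[H]$, the set of \emph{groups} of layer $j$ is
\[
X_j=U_1'\times\dots\times U_{j-1}'\times U_j\times\dots\times U_{H-1}.
\]
All the layers have the same number $m$ of groups. Let $\Sigma=[q_1]\times\dots\times[q_{H-1}]$. The \emph{nodes} of a group $x$ are the pairs $(x,a)$ with $a\in\Sigma$.

Let $x\in X_j$ with $j<H$, and let $e$ be an edge of the $j$th instance incident to the $j$th coordinate of $x$. Replacing this coordinate by the other end of $e$ gives a group $x'\in X_{j+1}$, and we call $(x,e)$ a \emph{link} from $x$ to $x'$. The links between layers $j$ and $j+1$ form a $D_j$-regular bipartite multigraph. For each $a\in\Sigma$, the link carries an \emph{arc} from $(x,a)$ to $(x',a')$, where $a'$ is obtained from $a$ by applying $\pi_e$ to the $j$th coordinate. Every node of layer $j<H$ thus has $D_j$ outgoing arcs. The graph has polynomial size.

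\begin{definition}
A \emph{path flow} is a nonnegative weighting of the directed paths that start in layer $1$ and end anywhere, subject to two constraints. The paths starting in any one group have total weight at most $1$. The paths using any one arc from layer $j$ have total weight at most $1/D_j$. We denote by $\load(v)$ the total weight of the paths containing the node $v$.
\end{definition}

\begin{theorem}\label{th-conc}
\begin{enumerate}
\item[(a)] If the formula is satisfiable, one can choose one node in each group so that, for each $j<H$, the arcs between the chosen nodes of layers $j$ and $j+1$ form a $D_j$-regular bipartite multigraph.
\item[(b)] Otherwise, for every path flow and all numbers $\xi_v\in[0,1]$ with $\sum_v\xi_v\leq\mu m$, we have $\sum_v\xi_v\load(v)\leq2m$.
\end{enumerate}
\end{theorem}

In case (a), there is a path flow giving load $1$ to all the $Hm$ chosen nodes. For $\mu\geq H$, the gap between the two cases is therefore $H/2$.

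\begin{proof}
(a) Take a satisfying labeling of each instance, and choose in each group the tuple of the labels of its coordinates. Every link then carries exactly one arc between chosen nodes.

(b) By linearity, we may assume that $\xi$ is the indicator of a set $S$ of at most $\mu m$ nodes. Fix $j<H$, and drop the index $j$ from $M,\ell,\ell',\delta,D$. Let $Y$ be the set of nodes of layer $j$ that belong to $S$ or can be reached from $S$. Let $Y'$ be the set of nodes of $S$ in layer $j+1$. We claim that the arcs from $Y$ to $Y'$ carry a total weight of at most $m/H$.

A node in a layer at most $j$ has at most $M$ descendants in layer $j$, so $|Y|\leq M\mu m$. A group of layer $j$ can be reached from at most $M$ groups of layer $1$, so the paths through it have total weight at most $M$. Call a group of layer $j$ \emph{heavy} if it contains more than $\ell$ nodes of $Y$. Call a group of layer $j+1$ heavy if it contains more than $\ell'$ nodes of $Y'$. We distinguish three kinds of links.

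First, there are at most $M\mu m/\ell$ heavy groups in layer $j$. The links leaving them carry at most $M^2\mu m/\ell=m/(3H)$. On every other link, at most $\ell$ arcs leave $Y$, so such a link carries at most $\ell/D$ from $Y$.

Second, there are at most $\mu m/\ell'$ heavy groups in layer $j+1$, each with $D$ incoming links. Those of these links that were not already counted carry at most $\ell\mu m/\ell'=m/(3H)$ from $Y$.

Third, call a link \emph{useful} if neither of its ends is heavy and it carries an arc from $Y$ to $Y'$. Fix all the coordinates of the groups except the $j$th. The corresponding links form a copy of the $j$th label cover instance. In each non-heavy group of this copy, pick independently a uniform node of $Y$ or $Y'$, and use the $j$th coordinate of its label. Label the other groups, and those without such a node, arbitrarily. A useful link is satisfied with probability at least $1/(\ell\ell')$. Hence the useful links form a fraction at most $\ell\ell'\delta$ of each copy. In total they carry at most
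\[
\ell\ell'\delta\cdot Dm\cdot\ell/D=m/(3H)
\]
from $Y$. This proves the claim.

The sum $\sum_{v\in S}\load(v)$ counts the visits of the paths to $S$. The first visits contribute at most the total weight of the paths, which is at most $m$. Any later visit, in a layer $j+1$, is made through an arc from $Y$ to $Y'$. The later visits therefore contribute at most $(H-1)m/H\leq m$.
\end{proof}

\begin{corollary}
It is NP-hard to approximate within any constant factor the maximum Euclidean norm of a single-commodity flow from a source to a sink, in an acyclic network with capacities.
\end{corollary}

\begin{proof}
Take $\mu=H^2$. Give capacity $1/D_j$ to the arcs from layer $j$, and replace each node by an arc of capacity $1$. Join the source to one new vertex for each group of layer $1$, join this vertex to the nodes of the group, and join the nodes of layer $H$ to the sink, all with capacity $1$. In case (a), some flow has squared norm at least $Hm$.

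In case (b), the loads are at most $1$ and have sum at most $Hm$. At most $H^2m$ nodes have load greater than $1/H$, and their loads have sum at most $2m$. The squares of the other loads have sum at most $m$. Hence $\sum_v\load(v)^2\leq3m$. The arcs leaving the nodes contribute at most $3m$ to the squared norm as well, and the arcs before layer $1$ contribute at most $2m$. The squared norm is thus at most $8m$, and $H$ is arbitrary.
\end{proof}

\section{Ignoring the classes is optimal for steep satisfactions}\label{sec-hard}

We encode the graph of Section~\ref{sec-flow} by customers of two contracts, called \emph{residents} and \emph{visitors}. Sending flow through a node will replace residents by visitors in the corresponding cell.

Fix a rational $\Gamma>1$ and an integer $H\geq4$, and take $\mu=\lceil\Gamma\rceil H$. Let $Q$ be a common multiple of the $D_j$ such that $Q\geq H^2$ and $Q\geq\mu(2H+|\Sigma|)$. We build one instance for $\cS$ and one for $\cD$, with the following data, common to all cells.
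\[
\begin{array}{c|c|c|c|c|c}
 &\text{capacity}&s(\nu)&\text{weight of visitors}&\text{weight of residents}&Q_j\ (0\leq j\leq H)\\ \hline
\cS&Q&\min(1,Q-\nu)&\Gamma&1&Q-H+j\\
\cD&Q+1&\min(1,Q+1-\nu)&1&\Gamma&Q-j
\end{array}
\]
Each customer has one request and a \emph{home} cell. A \emph{mobile} customer also has one alternative cell. The preferences are arbitrary. There are four kinds of cells.
\begin{itemize}
\item Each node has a \emph{main cell}.
\item Each arc $v\to v'$ from layer $j$ has $Q/D_j$ \emph{relay cells}. Each relay comes with a resident whose home is $v$ and whose alternative is the relay, and with a visitor whose home is the relay and whose alternative is $v'$.
\item Each group $x$ of layer $1$ has $Q_0$ \emph{entry cells}. Each of them is the home of $|\Sigma|$ visitors, whose alternatives are the $|\Sigma|$ nodes of $x$.
\item Each group $x$ of layer $H$ has one \emph{exit cell}. Each node of $x$ is the home of $Q$ residents whose alternative is this exit cell.
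\end{itemize}
Every main cell is the home of exactly $Q$ customers. We add immobile residents so that every relay is the home of $Q$ customers, every entry of $Q+1$, and every exit of $Q-Q_H$.

The main cells are placed in the first time slot and the other cells in the second, all at distinct locations. Every mobile customer then has one available cell in each slot, as the model requires. The remaining pairs of a slot and a location are available to nobody and are left out of all sums. Counting the requests, every fractional allocation satisfies
\begin{equation}\label{eq-total}
\sum_i(N_i-Q)=m(Q_0-Q_H)=
\begin{cases}-Hm&\text{in the instance for }\cS,\\ \phantom{-}Hm&\text{in the instance for }\cD.\end{cases}
\end{equation}

\begin{lemma}\label{lem-yes}
If the formula is satisfiable, then $\cS^*\geq\Gamma Qm(H-1)$ in the first instance, and $\cD^*\leq Qm(H+\Gamma)$ in the second.
\end{lemma}

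\begin{proof}
Choose nodes as in Theorem~\ref{th-conc}(a). Each entry cell sends one visitor to the chosen node of its group. The relays between the chosen nodes of layers $j$ and $j+1$ form a $Q$-regular bipartite multigraph, which is a union of $Q$ perfect matchings. Select $Q_j$ of these matchings, and move both customers of each selected relay. Finally, each chosen node of layer $H$ sends $Q_H$ residents to its exit.

A chosen cell of layer $j$ receives $Q_{j-1}$ visitors and loses $Q_j$ residents. Its load is $Q-1$ in the first instance and $Q+1$ in the second. It contains at least $Q-H$ visitors, at most $Q$ visitors, and at most $H$ residents. All other cells have load $Q$, so we have an allocation. It satisfies $\cS\geq Hm\Gamma(Q-H)$ in the first instance and $\cD\leq Hm(Q+\Gamma H)$ in the second. We conclude with $Q\geq H^2$ and Lemma~\ref{lem-dec}.
\end{proof}

\begin{lemma}\label{lem-no}
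If the formula is unsatisfiable, every fractional allocation satisfies $\cS\leq Qm(H+3\Gamma)$ in the first instance, and $\cD\geq\Gamma Qm(H-3)$ in the second.
\end{lemma}

\begin{proof}
Let $P_i$ be the number of visitors in cell $i$. Set $\xi_i=s(N_i)$ in the first instance and $\xi_i=1-s(N_i)$ in the second. Put
\[
\Xi=\sum_i\xi_i,\qquad\Delta=\sum_i|N_i-Q| .
\]
In the first instance, $N_i\leq Q$ for all $i$, so~\eqref{eq-total} gives $\Xi\leq\Delta=Hm$. In the second, $\xi_i=\max(N_i-Q,0)$, so~\eqref{eq-total} gives $\Xi\geq Hm$ and $\Delta=2\Xi-Hm$. In both instances, $\Xi\leq\mu m$ implies $\Delta\leq2\mu m$. We first show that
\begin{equation}\label{eq-vis}
\Xi\leq\mu m\quad\Longrightarrow\quad\sum_i\xi_iP_i\leq3Qm .
\end{equation}

View each mobile customer as an arc from his home to his alternative, carrying the fraction of his request that has moved. This is a flow in an acyclic graph, and for a main cell $P_i$ is its inflow. The net outflow is at most $|N_i-Q|$ at a main or relay cell, at most $1+|N_i-Q|$ at an entry, and nonpositive at an exit. Decompose the flow into paths, the total weight starting at a cell being the positive part of its net outflow.

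Discard the paths that start at main or relay cells, and the weight in excess of $1$ at each entry. The discarded weight is at most $\Delta$, and a path meets at most $H$ main cells. Each group of layer $1$ has at most $Q$ entries, and each arc from layer $j$ has $Q/D_j$ relays, each of which receives at most one unit. Hence the remaining paths, restricted to main cells and divided by $Q$, form a path flow. By Theorem~\ref{th-conc}(b), the main cells contribute at most $2Qm+H\Delta$ to $\sum_i\xi_iP_i$. Any other cell contains at most $|\Sigma|$ visitors. Therefore
\[
\sum_i\xi_iP_i\leq2Qm+2H\mu m+|\Sigma|\mu m\leq3Qm,
\]
which proves~\eqref{eq-vis}.

In the first instance, $\Xi\leq Hm\leq\mu m$, so
\[
\cS=\sum_i\xi_i\big(N_i+(\Gamma-1)P_i\big)\leq QHm+3\Gamma Qm .
\]
In the second instance, $\xi_i>0$ implies $N_i\geq Q$. If $\Xi>\mu m$, then $\cD\geq Q\Xi\geq\Gamma QHm$, because all weights are at least $1$. Otherwise,~\eqref{eq-vis} gives
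\[
\cD=\sum_i\xi_i\big(\Gamma N_i-(\Gamma-1)P_i\big)\geq\Gamma QHm-3\Gamma Qm .\qedhere
\]
\end{proof}

\begin{theorem}\label{th-hard}
For every rational $\Gamma>1$ and every $\varepsilon>0$, there is an integer $Q$ such that it is NP-hard to approximate $\cS^*$ within a factor $\Gamma-\varepsilon$. This holds for instances with two time slots, one application, one request per customer, and two contracts of weights $1$ and $\Gamma$, in which all cells have capacity $Q$ and both contracts have the satisfaction function $\min(1,Q-\nu)$. The same holds for $\cD^*$, with capacity $Q+1$ and the function $\min(1,Q+1-\nu)$.
\end{theorem}

\begin{proof}
The instances are built in polynomial time. If one of them has no allocation, the formula is unsatisfiable by Lemma~\ref{lem-yes}. Otherwise, Lemmas~\ref{lem-yes} and~\ref{lem-no} separate the satisfiable from the unsatisfiable case by the ratios
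\[
\frac{\Gamma(H-1)}{H+3\Gamma}\quad\text{for }\cS^*,\qquad\frac{\Gamma(H-3)}{H+\Gamma}\quad\text{for }\cD^* .
\]
Both exceed $\Gamma-\varepsilon$ for a large enough constant $H$.
\end{proof}

\begin{remark}
Lemma~\ref{lem-no} holds for fractional allocations. We may therefore replace every customer by any fixed number $B$ of copies, multiply the capacities by $B$, and replace $s(\nu)$ by $s(\nu/B)$. The satisfaction then decreases linearly over $B$ users, and the gap is unchanged. The hardness thus comes from the narrowness of the congested range relative to the capacity, and persists for divisible traffic. For $\cD$, one may also use any common satisfaction function equal to $1$ up to $Q$ and smaller than $1$ at $Q+1$, since this only rescales $\cD$ on allocations. This includes the exponential function of~\cite{abeg} with threshold $Q$ and capacity $Q+1$.
\end{remark}

Theorems~\ref{th-algo} and~\ref{th-hard} together give the announced classification.

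\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$, and let $\Gamma,\beta\in[1,\infty]$. On the instances of Problem~\ref{pb-high} with spread at most $\Gamma$ and steepness at most $\beta$, the satisfaction can be approximated within a constant factor in polynomial time if and only if $\Gamma$ or $\beta$ is finite. If $\beta=\infty$ and $\Gamma$ is finite, the best factor is exactly $\Gamma$.
\end{corollary}

\begin{proof}
Theorem~\ref{th-algo} gives the upper bounds. For the lower bounds, apply Theorem~\ref{th-hard} with rational weights increasing to $\Gamma$. The case $\Gamma=1$ needs no lower bound.
\end{proof}

\section{Conclusion}

With several classes of customers, the approximability of the load balancing model of~\cite{abeg} depends on how abruptly satisfaction falls. When the steepness is bounded, free places can be gathered into a few cells, and local search gives a factor independent of the classes and their weights. When it is unbounded, the one-class algorithm already gives the best factor in terms of the spread, unless $\mathrm{P}=\mathrm{NP}$.

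Several questions remain open. We did not optimize the constant in Theorem~\ref{th-algo}, which is too large to be informative when the spread is small. Our lower bound shows that the best factor tends to infinity with $\beta$ for unrestricted weights, but it does not match the linear upper bound. Finally, the lower bound applies to the full model of~\cite{abeg}, whereas the algorithm assumes that the applications of a user do not compete for the same time slot.

\end{document}
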